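# A short proof of the duality between local Lipschitz continuity of the gradient and local strong convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a proper, lower semicontinuous, convex function $f$ on $\mathbb{R}^n$, Goebel and Rockafellar showed that $f$ is essentially differentiable with a locally Lipschitz gradient exactly when its conjugate $f^*$ satisfies a strong subgradient inequality on each compact subset of the graph of $\partial f^*$. We give a shorter proof of their theorem, in which the main implication comes from adding two ordinary subgradient inequalities.

**Keywords.** Convex functions, Fenchel conjugate, subgradient inequality, Lipschitz continuity, strong monotonicity.

## 1 Introduction

A convex function has a globally Lipschitz gradient precisely when its conjugate is strongly convex. The local counterpart of this duality is due to Goebel and Rockafellar [5, Theorem 4.1]. Its substance is the passage from local Lipschitz continuity of $\nabla f$ to a quadratic lower bound on $f^*$.

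The proof in [5] takes the convex hull of a compact set, enlarges it within the domain of $f$, and finds one Lipschitz constant on the enlargement. It then invokes the descent lemma, that is, the quadratic upper bound on $f$ obtained by integrating $\nabla f$ along segments. Finally, it transfers this bound to $f^*$ through a constrained supremum. The quadratic upper bound is also used in later work on closely related inequalities: see [7] and [9] for the Baillon–Haddad theorem on open convex sets, and [6, Lemma A.13 and Proposition A.14] for finite functions with locally Lipschitz gradients.

The purpose of this note is to show that all of these steps can be omitted. It is enough to compare $\nabla f$ at two points of one neighborhood and to add two subgradient inequalities for $f^*$. The sum of those inequalities is known from Brézis and Haraux [2], and the auxiliary point at which we use it has the form already used in [5]. What we contribute is the observation that the two together give the result directly, with the step length serving as the modulus of strong convexity. The three easy implications of the theorem are handled as in [5].

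## 2 Background

Throughout, $f:\mathbb{R}^n\to(-\infty,\infty]$ is proper, lower semicontinuous (lsc), and convex, and so is its conjugate $f^*(y)=\sup_x\{x\cdot y-f(x)\}$. The relation $y\in\partial f(x)$ means that
$$f(x')\ge f(x)+y\cdot(x'-x)\quad\text{for all }x'\in\mathbb{R}^n.$$
Such pairs $(x,y)$ make up $\operatorname{gph}\partial f$, and their first components make up $\operatorname{dom}\partial f$. We write $C$ for the interior of $\operatorname{dom}f=\{x\mid f(x)<\infty\}$. One calls $f$ *essentially differentiable* when $C\ne\emptyset$, the gradient exists throughout $C$, and $|\nabla f|\to\infty$ along each sequence in $C$ that converges to a boundary point of $C$.

The proof of the theorem uses three textbook facts, none of which involves a Lipschitz or quadratic estimate.

- **(F1)** The set $\operatorname{gph}\partial f$ is closed, and $y\in\partial f(x)$ if and only if $x\in\partial f^*(y)$ [8, Theorems 24.4 and 23.5].
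- **(F2)** The mapping $\partial f$ is single-valued on its domain if and only if $f$ is essentially differentiable. In that case $\operatorname{dom}\partial f=C$, and $\partial f(x)=\{\nabla f(x)\}$ for $x\in C$ [8, Theorem 26.1].
- **(F3)** If $f$ is differentiable on $C$, then $\nabla f$ is continuous on $C$ [8, Theorem 25.5].

Now let $x\in\partial f^*(y)$, $z\in\partial f^*(w)$, and $y'\in\mathbb{R}^n$. By the definition of a subgradient,
$$f^*(y')\ge f^*(w)+z\cdot(y'-w),\qquad f^*(w)\ge f^*(y)+x\cdot(w-y).$$
Adding these and cancelling the finite number $f^*(w)$ gives
$$f^*(y')\ \ge\ f^*(y)+x\cdot(y'-y)+(z-x)\cdot(y'-w).\tag{1}$$
This is a form of the inequality in [2, p. 167]; see also [4, Lemma 4.1].

## 3 Examples

Two examples explain the shape of the proof, which does not depend on them. The first shows why an auxiliary point is needed.

**Example 3.1** For $0<\varepsilon\le1$, let $f(s,t)=(\varepsilon s+t)^2/(2\varepsilon)$ on $\mathbb{R}^2$. Since $\nabla f(s,0)=s(\varepsilon,1)$, the gradient is Lipschitz continuous with constant $\sqrt2$ on the line through $x=(0,0)$ and $x'=(1,0)$. The gradients at these points, $y=(0,0)$ and $y'=(\varepsilon,1)$, satisfy
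$$(y'-y)\cdot(x'-x)=\varepsilon<\varepsilon|y'-y|^2.$$
So a Lipschitz constant along this line does not control the modulus of strong monotonicity of $\partial f^*$ between $y$ and $y'$. One has to look off the line, and we will do so in the direction $y'-y$.

The second example concerns the sets $K$ and $K'$ in condition (d) below.

**Example 3.2** Let $f(x)=-\log x$ for $x>0$, with $f(x)=\infty$ otherwise. Then $\partial f^*(-1)=\{1\}$, so $K=\{-1\}$ and $K'=[-1,1]$ are admissible in (d), although $K'\not\subset C$. Thus $\nabla f$ need not exist on all of $K'$. Taking limits within the closed set $\operatorname{gph}\partial f$ will keep us in $C$.

## 4 Main results

**Theorem 4.1** (Goebel and Rockafellar [5]) *Let $f:\mathbb{R}^n\to(-\infty,\infty]$ be proper, lsc, and convex. The following four conditions are equivalent.*

*(a) $f$ is essentially differentiable, with $\nabla f$ locally Lipschitz continuous on $C=\operatorname{int}\operatorname{dom}f$.*

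*(b) $\partial f$ is single-valued on its domain, and every compact $S\subset\operatorname{gph}\partial f$ admits $\rho>0$ with*
$$|y_1-y_2|\le\rho|x_1-x_2|\quad\text{for all }(x_1,y_1),(x_2,y_2)\in S.$$

*(c) Every compact $S\subset\operatorname{gph}\partial f^*$ admits $\sigma>0$ with*
$$(y_1-y_2)\cdot(x_1-x_2)\ge\sigma|y_1-y_2|^2\quad\text{for all }(y_1,x_1),(y_2,x_2)\in S.$$

*(d) Whenever $K\subset\operatorname{dom}\partial f^*$ and $K'\subset\mathbb{R}^n$ are compact and $K'$ meets $\partial f^*(y)$ for every $y\in K$, there is $\sigma>0$ with*
$$f^*(y')\ge f^*(y)+x\cdot(y'-y)+\tfrac12\sigma|y'-y|^2\tag{2}$$
*for all $y,y'\in K$ and $x\in\partial f^*(y)\cap K'$.*

**Proof.** (a) $\Rightarrow$ (d): Suppose that (d) fails for some $K$ and $K'$. Then for each $k=1,2,\dots$ there are $y_k,y_k'\in K$ and $x_k\in\partial f^*(y_k)\cap K'$ that violate (2) with $\sigma=1/k$. Put
$$z_k=x_k+\tfrac1k(y_k'-y_k).$$
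Along a subsequence, $(x_k,y_k)$ converges to some $(\bar x,\bar y)$, and $z_k\to\bar x$ because $K$ is bounded. By (F1) and (F2), $y_k=\nabla f(x_k)$ and $\bar x\in\operatorname{dom}\partial f=C$. Hence $\nabla f$ has a Lipschitz constant $\rho$ on a neighborhood $U\subset C$ of $\bar x$.

Fix $k\ge2\rho$ with $x_k,z_k\in U$, drop the subscripts, and let $w=\nabla f(z)$. Then $|w-y|\le\rho|z-x|\le\frac12|y'-y|$, and so
$$(z-x)\cdot(y'-w)=\tfrac1k\Big(|y'-y|^2-(y'-y)\cdot(w-y)\Big)\ge\tfrac1{2k}|y'-y|^2.$$
Since $z\in\partial f^*(w)$, inequality (1) yields (2) with $\sigma=1/k$, a contradiction.

(d) $\Rightarrow$ (c): The projections $K$ and $K'$ of $S$ onto the first and second factors satisfy the hypotheses of (d). Write (2) for $(y,x,y')=(y_1,x_1,y_2)$ and for $(y,x,y')=(y_2,x_2,y_1)$, and add.

(c) $\Rightarrow$ (b): By (F1), exchanging components turns $S$ into a compact subset of $\operatorname{gph}\partial f^*$. Condition (c) and the Cauchy–Schwarz inequality give the estimate in (b) with $\rho=1/\sigma$. For $S=\{(x,y_1),(x,y_2)\}$ this estimate forces $y_1=y_2$, so $\partial f$ is single-valued on its domain.

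(b) $\Rightarrow$ (a): By (F2), $f$ is essentially differentiable. By (F3), the graph of $\nabla f$ over any closed ball in $C$ is compact, so (b) makes $\nabla f$ Lipschitz continuous on that ball. $\square$

The theorem is now proved. It asks for no particular value of $\sigma$, but a different choice of $(z,w)$ in (1) supplies one. This requires one further fact, Moreau's decomposition: every vector in $\mathbb{R}^n$ can be written as $z+w$ with $w\in\partial f(z)$ [8, Theorem 31.5]. With that choice, (1) becomes an instance of Carlier's inequality [3, Lemma 1.1]. The conclusion is a variant of the quadratic growth estimate that Aragón Artacho and Geoffroy [1, Theorem 2.1] derive from Ekeland's principle.

**Proposition 4.2** *Let $f$ be proper, lsc, and convex, let $(x,y)\in\operatorname{gph}\partial f$, and let $r,\rho\ge0$. Suppose that $|w-y|\le\rho|z-x|$ for all $(z,w)\in\operatorname{gph}\partial f$ at Euclidean distance at most $r$ from $(x,y)$. Then (2) holds with $\sigma=2/(1+\rho)^2$ whenever $|y'-y|\le r$.*

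**Proof.** Write $x+y'=z+w$ with $w\in\partial f(z)$, so that
$$y'-y=(z-x)+(w-y).$$
Adding the subgradient inequalities for $f$ at $x$ and $z$ shows that $(z-x)\cdot(w-y)\ge0$. Hence $|z-x|^2+|w-y|^2\le|y'-y|^2\le r^2$. The hypothesis therefore applies and gives $|y'-y|\le(1+\rho)|z-x|$. Since $y'-w=z-x$, the last term of (1) equals $|z-x|^2$, which is at least $|y'-y|^2/(1+\rho)^2$. $\square$

In particular, suppose that (b) holds and that $K,K'$ are nonempty sets as in (d). The points of $\operatorname{gph}\partial f$ at distance at most $\operatorname{diam}K$ from $K'\times K$ form a compact set. If $\rho$ is its constant in (b), then (d) holds with $\sigma=2/(1+\rho)^2$.
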